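# Data-Driven Optimization with Kernels: Which Two-Stage Linear Programs Escape the Curse of Dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to solve an optimization problem with auxiliary data when the expected cost of each decision has bounded norm in a reproducing kernel Hilbert space. For every nondegenerate two-stage linear program with complete recourse and an uncertain right-hand side, the minimax regret over bounded kernels is $n^{-1/\max(4,D+2)}$, up to logarithmic factors. Here $D$ is the least integer such that the cost is a linear combination of maxima of $D+1$ affine functions of the decision. Deciding is therefore as easy as predicting exactly when $D\le2$. For example, production planning with backlogging has regret $n^{-1/4}$ at every horizon, whereas planning with lost sales over $d\ge2$ periods has regret $n^{-1/(d+2)}$. A new multilevel method attains these rates. It also estimates the objective at the minimax rate for every Lipschitz cost with a bounded Hilbert space factorization.

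*Key words:* prescriptive analytics, reproducing kernel Hilbert space, two-stage linear programming, minimax regret

## 1. Introduction

Many decisions are made after observing auxiliary data $x^0$ but before observing an uncertain parameter $y$. Given a cost $c$ and a feasible set $\mathcal Z\subset\mathbb R^d$, the problem is
$$\min_{z\in\mathcal Z} f(z,x^0),\qquad f(z,x)=\mathbb E[c(z;y)\mid x].\tag{1}$$
The distribution of $(x,y)$ is known only through independent observations $\{(x^i,y^i)\}_{i=1}^n$.

As an example, suppose that we commit to production quantities $z_1,\dots,z_d$ for $d$ periods with demands $y_1,\dots,y_d$. Let $S_t=\sum_{i\le t}(y_i-z_i)$ and $L_t=\max(0,S_1,\dots,S_t)$. With unit holding and shortage costs, the total cost is
$$\sum_{t=1}^d|S_t|\quad\text{if unmet demand is backlogged},\qquad L_d+\sum_{t=1}^d(L_t-S_t)\quad\text{if it is lost}.\tag{2}$$

Bertsimas and Koduri (2022) approach (1) by *objective prediction*. For each $z$, they regress $c(z;y)$ on $x$ over a ball in the reproducing kernel Hilbert space $\mathcal H$ of a bounded kernel $K$. They then minimize the fitted objective. Their regression is correctly specified when
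$$\sup_xK(x,x)\le1\qquad\text{and}\qquad\|f(z,\cdot)\|_{\mathcal H}\le B\quad\text{for all }z\in\mathcal Z.\tag{3}$$
Under (3), the expected cost of any fixed decision can be predicted with root mean squared error $O(n^{-1/4})$, whatever the dimension of $x$. In their experiments, the dimension of $z$ also appeared to be harmless.

A guarantee for each fixed decision, however, does not bound the regret. The chosen decision varies with $x^0$, and it may fall where the fit is worst at that particular $x^0$. We ask for which optimization problems assumption (3) yields good decisions, and at what rate.

### 1.1. Our Approach

We answer this question separately for each two-stage linear program. The relevant invariant is its *interaction order* $D$, the least integer such that $c(\cdot;y)$ is always a linear combination of maxima of $D+1$ affine functions. The two costs in (2) have $D=1$ and $D=d$. Theorem 1 shows that the best possible regret under (3) is
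$$n^{-1/\max(4,\,D+2)}$$
up to logarithmic factors.

The reason for the lower bound is that (3) gives every decision its own norm budget. In a problem of order $D$, the distribution of $y$ can be changed so that the objective moves by $\varepsilon$ only inside a tube of width about $\varepsilon$ and codimension $D$. There is room for about $\varepsilon^{-D}$ disjoint tubes. Each can hold unrelated changes for $\varepsilon^{-2}$ values of $x$ before its budget runs out. If the optimum for each $x$ lies in its own tube, then $\varepsilon^{-(D+2)}$ unknowns must be learned.

For the upper bound, we reconstruct the cost to accuracy $t$ from its values under a well-chosen distribution on decisions. We repeat this at a sequence of accuracies and regress the successive differences, each with its own regularization parameter. Fine levels have many components but little noise, so they should be regularized less.

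Section 2 reviews the literature, and Section 3 sets up the model. Section 4 develops the method for general costs. Section 5 classifies two-stage linear programs. Sections 6 and 7 give extensions and examples, and Section 8 concludes. The proofs are in the companion after the references.

## 2. Literature Review

One body of work solves (1) by local averaging. Bertsimas and Kallus (2020) prove asymptotic optimality for several such methods. Wang et al. (2024) obtain a finite sample rate for Nadaraya–Watson weights, which deteriorates with the dimension $d_x$ of $x$.

A second body of work uses kernel ridge regression. Bertsimas and Koduri (2022) give an error bound at fixed decisions and an asymptotic optimality result for objective prediction, but no regret rate for it. Goh and Jaillet (2016) study the same estimator in structured prediction. Ciliberto et al. (2020) prove regret $O(n^{-1/4})$ for costs of the form $\langle u(z),\beta(y)\rangle$. They assume that $\mathbb E[\beta(y)\mid x]$ lies in a vector-valued kernel space, which is stronger than (3).

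The closest work is Hong et al. (2026). They assume (3) for a Matérn kernel of smoothness $\nu$ and obtain regret $n^{-\nu/(2\nu+d_x)}$, up to a logarithm. They also prove a lower bound for methods with nonnegative weights that depend only on the auxiliary data. Neither rate distinguishes between cost functions.

A third body of work concerns piecewise linear functions. Wang and Sun (2005) show that maxima of $d+1$ affine functions suffice to represent them. Hertrich et al. (2023) show that $d+1$ can be necessary, and Koutschan et al. (2024) characterize the least number needed for a given function. The interaction order is this known quantity minus one.

We also borrow several techniques. The design number in Section 4 is an approximate version of the Kiefer–Wolfowitz (1960) criterion, which Lattimore et al. (2020) use to control misspecification. Its dual form resembles the domination theorem of Pietsch (1967). Jin et al. (2022) use level-dependent regularization in operator learning. The reorientation of cones in Section EC.2 follows an idea of Lawrence (1991), and our testing argument is Assouad's (Tsybakov 2009).

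### 2.1. Contributions

Our main contribution is the exact minimax regret exponent for each individual two-stage linear program in the class described above. The lower bound applies to all methods, and it already holds for the linear and Gaussian kernels. It shows that the $n^{-1/4}$ regret bound of Ciliberto et al. (2020) cannot be extended to assumption (3).

We also give a formula for the minimax error of objective prediction, valid for every Lipschitz cost that factorizes, and one method that attains it up to logarithms. When the eigenvalues of the kernel decay polynomially, the method strictly improves the exponent of Hong et al. (2026).

## 3. Overview of the Kernel Model

Throughout, $\mathcal Z$ is compact, $y$ takes values in $\mathcal Y$, and $C_0=\sup_{\mathcal Z\times\mathcal Y}|c|$ is finite. The functions $c(\cdot;y)$ are uniformly Lipschitz and are not all equal. Kernels and costs are measurable, and $n\ge2$. The letter $C$ denotes a constant that may depend on $c,\mathcal Z,\mathcal Y$ and $B$, but not on $n$, the kernel, or the distribution.

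**Definition 1.** Let $x^0$ be an independent copy of $x$. The *minimax regret* is
$$R_n=\sup_K\ \inf_{\hat z}\ \sup_P\ \mathbb E\Big[f(\hat z,x^0)-\min_{z\in\mathcal Z}f(z,x^0)\Big].$$
Here $K$ ranges over kernels on arbitrary domains, $P$ ranges over distributions satisfying (3), and $\hat z$ is any possibly randomized function of the data and $x^0$. The *minimax objective error* $E_n$ is defined in the same way for estimates $\hat f$, with loss $\sup_z|\hat f(z,x^0)-f(z,x^0)|$.

We regress with the kernel $K+1$, whose space we call $\mathcal H_+$. As in Forster and Warmuth (2002), the query point is included in the design. Let $\widehat K=(K(x^i,x^l)+1)_{i,l=0}^n$, and put
$$W^\lambda=\widehat K\big(\widehat K+(n+1)\lambda I\big)^{-1},\qquad \mathcal N(\lambda)=\mathbb E\operatorname{tr}W^\lambda\le 2/\lambda .$$
The bias of this smoother on a function $g$ is $b^\lambda(g)=g(x^0)-\sum_{i=0}^nW^\lambda_{0i}\,g(x^i)$.

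**Proposition 1 (Standard bounds for ridge regression).** *For each fixed $g\in\mathcal H_+$,*
$$\mathbb E\,b^\lambda(g)^2\le\lambda\|g\|_{\mathcal H_+}^2 .$$
*Moreover, $\mathbb E\sup_{\|g\|_{\mathcal H_+}\le1}b^\lambda(g)^2\le\lambda\mathcal N(\lambda)$, $\ \sum_i(W^\lambda_{0i})^2\le W^\lambda_{00}\le1$, and $\mathbb EW^\lambda_{00}=\mathcal N(\lambda)/(n+1)$.*

The first bound tends to zero with $\lambda$, uniformly over kernels. The second need not. We must therefore exploit the way in which the functions $f(z,\cdot)$ are related across decisions.

## 4. Multilevel Objective Prediction Method

Write $c(z;p)$ for the expected cost under a distribution $p$ of $y$. The possible changes in the objective form the convex symmetric set
$$\mathcal B=\{c(\cdot;p)-c(\cdot;p'):\ p,p'\text{ finitely supported distributions on }\mathcal Y\}.$$

**Definition 2.** For $t>0$, the *design number* $M(t)$ is the least $M\ge0$ for which some probability measure $\mu$ on $\mathcal Z$ satisfies
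$$\|\Delta\|_\infty\le t+\sqrt M\,\|\Delta\|_{L^2(\mu)}\qquad\text{for all }\Delta\in\mathcal B.\tag{4}$$

The least value exists by weak compactness. The function $M$ is nonincreasing and vanishes for $t\ge2C_0$. Taking $\mu$ uniform on a net gives $M(t)\le Ct^{-d}$.

Let $t_j=2^{1-j}C_0$ and $M_j=M(t_j)$, and let $\mu_j$ be a corresponding measure. By the minimax theorem and (4), for every $z$,
$$\min_{\|q\|_{L^2(\mu_j)}\le\sqrt{M_j}}\ \sup_{\Delta\in\mathcal B}\Big[\Delta(z)-\int q\Delta\,d\mu_j\Big]=\sup_{\Delta\in\mathcal B}\Big[\Delta(z)-\sqrt{M_j}\,\|\Delta\|_{L^2(\mu_j)}\Big]\le t_j .$$
Let $q^j_z$ be a minimizer. Fix $y_*\in\mathcal Y$ and define
$$\tilde c(z;y)=c(z;y)-c(z;y_*),\qquad I_j(z;y)=\int q^j_z(v)\,\tilde c(v;y)\,\mu_j(dv).$$
Then $I_0=0$. Since $\pm\tilde c(\cdot;y)\in\mathcal B$, we also have $|I_j-\tilde c|\le t_j$.

Given a number of levels $J$ and parameters $\lambda_j>0$, the method estimates the objective by
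$$\hat f(z,x^0)=c(z;y_*)+\sum_{j=1}^J\sum_{i=1}^nW^{\lambda_j}_{0i}\big[I_j(z;y^i)-I_{j-1}(z;y^i)\big].\tag{5}$$
We evaluate (5) on an $n^{-1/4}$-net $\mathcal Z_n\subset\mathcal Z$ of size $O(n^{d/4})$. At other decisions we use the value at the nearest net point. The decision $\hat z$ minimizes $\hat f(\cdot,x^0)$ over $\mathcal Z_n$.

### 4.1. Tractability

The measures $\mu_j$ and coefficients $q_z^j$ do not depend on the data. For two-stage linear programs, the proof of Proposition 5 constructs suitable ones explicitly. With the parameters below, the weights require solving $O(\log n)$ linear systems of size $n+1$.

The final step enumerates the net, because (5) need not be convex. The method is meant to establish the statistical limit, and we do not claim a running time polynomial in $d$.

### 4.2. Theoretical Guarantees

We first bound the error for arbitrary parameters and then optimize the bound.

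**Proposition 2 (Finite sample bound).** *Under (3), both the expected objective error and the expected regret of the method are at most*
$$C\Bigg[n^{-1/4}+t_J+\sum_{j=1}^J\Bigg(\sqrt{\lambda_jM_j}+t_j\sqrt{\frac{\mathcal N(\lambda_j)\log n}{n}}\Bigg)\Bigg].\tag{6}$$

The proof is in Section EC.1. The Cauchy–Schwarz inequality replaces the largest bias over decisions by an average under $\mu_j$, and Proposition 1 controls that average.

Define
$$\varepsilon_n=\sup_{t>0}\ \min\Big\{t,\ \big(t^2M(t)/n\big)^{1/4}\Big\}.$$
We say that $c$ *factorizes* if $c(z;y)=\langle u(z),\beta(y)\rangle$ for bounded maps $u,\beta$ into a Hilbert space.

**Proposition 3 (Minimax optimality of multilevel objective prediction).** *Let $J$ be the first index with $t_J\le2\varepsilon_n$. Take $\lambda_j=t_j/\sqrt{nM_j}$, omitting levels with $M_j=0$.*

1. *Under (3), the expected objective error and the expected regret are at most $C\varepsilon_n(\log n)^{3/2}$.*
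2. *If $c$ factorizes and $B>C_0$, then $E_n\ge\varepsilon_n/C$.*

The proof is in Section EC.1. If no good design exists, duality produces many changes of the objective that are large at different decisions. These changes can coexist within the budget (3). The proposition does not require convexity of $c$ or $\mathcal Z$.

## 5. Two-Stage Linear Programs

We now consider the cost
$$c(z;y)=h'z+\min_{v\ge0}\{g'v:\ Gv\ge y-Tz\}=h'z+\max_{\pi\in\Pi}\pi'(y-Tz),\tag{7}$$
where $y\in\mathbb R^m$ and $\Pi$ is the dual feasible set. We assume complete recourse and a finite optimal value, so $\Pi$ is a nonempty polytope. Only the last expression in (7) is used, and $\Pi$ may be any polytope. The set $\mathcal Y$ is bounded.

**Definition 3.** The *interaction order* $D$ is the least integer such that, for every $y\in\mathbb R^m$, the function $c(\cdot;y)$ on $\mathbb R^d$ is a finite linear combination of maxima of at most $D+1$ affine functions.

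The coefficients may be negative, and $D\le d$ always holds. We exclude the case $D=0$, in which the cost is affine in $z$.

### 5.1. Structure of the Cost

The next result shows that the number of directions in which the cost couples decisions equals the number in which a change of the objective can be localized.

**Proposition 4 (Decomposition and localization).** *Let (7) have interaction order $D\ge1$.*

1. *There are subspaces $N_1,\dots,N_\ell$ of dimension $d-D$ such that every $c(\cdot;y)$ is a sum of $\ell$ functions, the $i$th of which is invariant under translations in $N_i$.*
2. *There are a subspace $L$ of dimension $D$ and finitely supported distributions $p,p'$ on $\mathbb R^m$ with the following property. The function $\Psi=c(\cdot;p)-c(\cdot;p')$ is nonzero, depends only on the projection of $z$ onto $L$, and has compact support in $L$.*
3. *The cost factorizes on $\mathcal Z\times\mathcal Y$.*

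The proof is in Section EC.2. We rewrite the cost using functions supported on cones, with all cones in a given subspace pointing the same way. Finite differences then isolate one component and cannot annihilate it.

**Proposition 5 (Design number of a two-stage linear program).** *If $\mathcal Z$ is a polytope with nonempty interior, then $M(t)\le Ct^{-D}\log^d(2+1/t)$.*

The proof is also in Section EC.2. One cannot simply regress the summands in Proposition 4 separately, because (3) constrains only their sum. The proof uses only values of the whole cost at feasible decisions.

### 5.2. Theoretical Guarantees

**Theorem 1 (Minimax regret of a two-stage linear program).** *Let (7) have interaction order $D\ge1$. Assume the following.*

1. *The set $\mathcal Z$ is a polytope, and some $z^\circ$ in its interior has $Tz^\circ$ in the interior of $\mathcal Y$.*
2. *We have $h=T'\pi^\circ$ for some $\pi^\circ$ in the relative interior of $\Pi$.*
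3. *The radius in (3) satisfies $B>C_0$.*

*Then, for all sufficiently large $n$,*
$$C^{-1}\,n^{-1/\max(4,D+2)}\ \le\ R_n\ \le\ C\,n^{-1/\max(4,D+2)}\,(\log n)^{(d+6)/4}.$$
*The method of Section 4 attains the upper bound. The lower bound holds for the linear kernel and for the Gaussian kernel $e^{-\|x-\tilde x\|^2/2}$, with auxiliary data on the unit sphere of $\mathbb R^n$.*

The proof is in Section EC.3. Proposition 3 alone does not give the lower bound, since an error in the objective need not change the decision. We therefore construct an objective that is flat on a region where the function $\Psi$ is not.

Condition 1 gives the decisions and the right-hand sides room to vary together. For a newsvendor, Condition 2 says that the purchase price lies strictly between zero and the shortage penalty. Without such a condition, one decision could be optimal for all distributions. Condition 3 is mild, since (3) already forces $|f|\le B$.

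## 6. Extensions

### 6.1. General Lipschitz Costs

Since $M(t)\le Ct^{-d}$, Proposition 3 gives regret $n^{-1/max(4,d+2)}$, up to logarithms, for every Lipschitz cost on a compact subset of $\mathbb R^d$. Section 7 exhibits linear programs with $D=d$. Thus, under (3), two-stage linear programs can be as hard as arbitrary nonconvex Lipschitz problems.

### 6.2. Kernels with Decaying Eigenvalues

Suppose that the eigenvalues of the kernel operator are $O(j^{-b})$ for some $b>1$. Then $\mathcal N(\lambda)=O(\lambda^{-1/b})$, by concavity of the trace and the usual bound on the effective dimension (Caponnetto and De Vito 2007).

**Corollary 1 (Rates under eigenvalue decay).** *Suppose that (3) holds, that $\mathcal N(\lambda)\le C\lambda^{-1/b}$ with $b>1$, and that $M(t)\le Ct^{-D}$ up to logarithmic factors. Then multilevel objective prediction achieves regret $n^{-\rho}$ up to logarithmic factors, where*
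$$\rho=\frac b{2b+2}\quad\text{if }D\le2b,\qquad\rho=\max\Big\{\frac b{D+2},\ \frac{D(b-1)}{2(Db-2)}\Big\}\quad\text{if }D>2b .$$

For the last exponent, the remainder $\tilde c-I_J$ is regressed as one additional level. Any Lipschitz cost qualifies with $D=d$.

In every case $\rho>(b-1)/(2b)$. For a Matérn kernel, $b=1+2\nu/d_x$, and $(b-1)/(2b)$ is the exponent of Hong et al. (2026). Corollary 1 is an upper bound only.

## 7. Examples

To prove that $D=d$, we use Lemma EC.2. It suffices to find a nonzero linear combination of translates of the cost that vanishes outside a translated orthant, in some linear coordinates.

### 7.1. Newsvendor and Production Planning Problems

The multi-product newsvendor cost and the backlogging cost in (2) are sums of maxima of two affine functions. Hence $D=1$, and the minimax regret is $n^{-1/4}$ up to logarithms, with any number of products or periods.

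In the lost-sales cost, every term other than $2L_d$ has order below $d$. Identity (EC.3) turns $L_d$ into a nonzero function with compact support, so $D=d$. For $d\ge2$, the minimax regret is $n^{-1/(d+2)}$ up to logarithms.

Both costs in (2) are positive unless $z=y$. They therefore satisfy Condition 2 with $h=0$, $T=I$ and $\pi^\circ=0$.

### 7.2. Product Placement Problem

Bertsimas and Koduri (2022) test their methods on the problem of stocking $d\ge2$ nodes of a network and shipping along its arcs after demand is seen. Let the unit placement cost be $h$, the unit shipping cost be $g$, and the shortage penalty be $r$, with $0<h,g<r$. Then
$$\Pi=\{\pi\in[0,r]^d:\ \pi_j-\pi_i\le g\text{ for every arc }(i,j)\},$$
and Condition 2 holds. Put $w=y-z$.

On the complete network, the second-stage cost is
$$g\sum_iw_i^++(r-g)\Big(\sum_iw_i\Big)^+.$$
Thus $D=1$, although every node interacts with every other.

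Now keep only the arcs from a hub, node 1, to the other nodes. With $s=-w_1$, the second-stage cost becomes
$$r\sum_iw_i^+-(r-g)\min\Big(s^+,\sum_{j\ge2}w_j^+\Big).$$
Take a unit forward difference in each of $s,w_2,\dots,w_d$. This removes the linear and separable terms. The result vanishes if any coordinate is at most $-1$. At the origin it equals
$$-(r-g)\sum_{\emptyset\ne I\subseteq\{2,\dots,d\}}(-1)^{d-1-|I|}=\pm(r-g)\neq0 .$$
Hence $D=d$. With the same decisions and unit costs, the regret exponent is $1/4$ on the complete network and $1/(d+2)$ on the hub network.

## 8. Conclusion

Under the assumption behind kernel objective prediction, there are regret bounds that do not depend on the dimension of the auxiliary data. Their best exponent depends on the optimization problem. For two-stage linear programs it is determined by the interaction order, and it matches the regression exponent exactly when that order is at most two.

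These results are worst-case over kernels and distributions, and their constants depend on the program. They do not contradict good performance on particular data sets. Two questions remain open: the exact exponent of each program under eigenvalue decay, and whether the optimal rates can be attained in time polynomial in $d$.

## References

Aronszajn N (1950) Theory of reproducing kernels. *Transactions of the American Mathematical Society* 68:337–404.

Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Science* 66(3):1025–1044.

Bertsimas D, Koduri N (2022) Data-driven optimization: A reproducing kernel Hilbert space approach. *Operations Research* 70(1):454–471.

Caponnetto A, De Vito E (2007) Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7(3):331–368.

Ciliberto C, Rosasco L, Rudi A (2020) A general framework for consistent structured prediction with implicit loss embeddings. *Journal of Machine Learning Research* 21(98):1–67.

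Forster J, Warmuth MK (2002) Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64(1):76–102.

Goh CY, Jaillet P (2016) Structured prediction by conditional risk minimization. arXiv:1611.07096.

Hertrich C, Basu A, Di Summa M, Skutella M (2023) Towards lower bounds on the depth of ReLU neural networks. *SIAM Journal on Discrete Mathematics* 37(2):997–1029.

Hong LJ, Huang W, Li X (2026) Contextual decision making: Predictive or generative. arXiv:2610.32584.

Jin J, Lu Y, Blanchet J, Ying L (2022) Minimax optimal kernel operator learning via multilevel training. arXiv:2209.14430.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12:363–366.

Koutschan C, Ponomarchuk A, Schicho J (2024) Representing piecewise-linear functions by functions with minimal arity. Preprint.

Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *International Conference on Machine Learning*.

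Lawrence J (1991) Polytope volume computation. *Mathematics of Computation* 57:259–271.

Pietsch A (1967) Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Mathematica* 28:333–353.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Wang S, Sun X (2005) Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory* 51(12):4425–4431.

Wang Y, Hanasusanto GA, Ho CP (2024) Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764.

---

# Electronic Companion

## EC.1. Proofs for Sections 3 and 4

**Proof of Proposition 1.** Write $W=W^\lambda$. Then $0\preceq W\preceq I$, so $(W^2)_{00}\le W_{00}\le1$. Also,
$$(I-W)\widehat K(I-W)=(n+1)\lambda\,W(I-W)\preceq(n+1)\lambda W .$$
If $\|g\|_{\mathcal H_+}\le1$, its vector of values is $\widehat K^{1/2}v$ for some $\|v\|\le1$. The residual vector $(I-W)\widehat K^{1/2}v$ therefore has squared norm at most $(n+1)\lambda$. The square of its zeroth entry is at most $(n+1)\lambda W_{00}$. The claims about expectations follow from exchangeability of $x^0,\dots,x^n$. $\square$

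**Proof of Proposition 2.** Let $\tilde f(v,x)=f(v,x)-c(v;y_*)$, so that $\|\tilde f(v,\cdot)\|_{\mathcal H_+}\le B+C_0$.

Fix a level $j$, and write $W$ and $b$ for $W^{\lambda_j}$ and $b^{\lambda_j}$. Put $U_z(y)=I_j(z;y)-I_{j-1}(z;y)$ and $g_z(x)=\mathbb E[U_z(y)\mid x]$. Both are bounded in absolute value by $3t_j$. The error at this level is
$$\sum_{i=1}^nW_{0i}U_z(y^i)-g_z(x^0)=\sum_{i=1}^nW_{0i}\big[U_z(y^i)-g_z(x^i)\big]-W_{00}\,g_z(x^0)-b(g_z).$$

Given $x^0,\dots,x^n$, Hoeffding's lemma shows that the first term on the right is sub-Gaussian with variance parameter $9t_j^2W_{00}$. The second is at most $3t_j\sqrt{W_{00}}$ in absolute value. Since $\log|\mathcal Z_n|\le C\log n$, the expected maximum absolute value of these two terms over $\mathcal Z_n$ is at most $Ct_j\sqrt{\mathcal N(\lambda_j)\log n/n}$.

For the third term, linearity of $b$ and Cauchy–Schwarz give
$$\sup_z|b(g_z)|\le\sum_{l\in\{j-1,j\}}\sqrt{M_l}\,\Big(\int b\big(\tilde f(v,\cdot)\big)^2\mu_l(dv)\Big)^{1/2}.$$
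By Proposition 1 and $M_{j-1}\le M_j$, its expectation is at most $C\sqrt{\lambda_jM_j}$.

The functions $g_z(x^0)$ sum over the levels to within $t_J$ of $\tilde f(z,x^0)$. Passing from the net to $\mathcal Z$ costs $Cn^{-1/4}$. Finally, the regret is at most twice the objective error. $\square$

The next lemma is used in both lower bounds.

**Lemma EC.1 (Hiding independent signs).** *Suppose that $c$ factorizes and $B>C_0$. There is $\alpha\in(0,1)$, depending only on the problem and $B$, with the following property.*

*Let $p^\circ$ and $p_x,p_x'$, for $x=1,\dots,k$, be finitely supported distributions on $\mathcal Y$. Put $\Delta_x=c(\cdot;p_x)-c(\cdot;p'_x)$, and let $0<\delta\le1/2$ satisfy*
$$k\ge8n\delta^2,\qquad\delta^2\max_{z\in\mathcal Z}\sum_{x=1}^k\Delta_x(z)^2\le1.\tag{EC.1}$$
*For $\sigma\in\{\pm1\}^k$, let $x$ be uniform and let $y$ have conditional distribution*
$$(1-\alpha)p^\circ+\alpha\Big(\frac{1+\sigma_x\delta}2\,p_x+\frac{1-\sigma_x\delta}2\,p_x'\Big).$$

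1. *The values of $x$ can be identified with unit vectors in $\mathbb R^k$ so that (3) holds for every $\sigma$, for both the linear and the Gaussian kernel.*
2. *Suppose that a nonnegative loss at $x$ depends on $\sigma$ only through $\sigma_x$, and that the two possible losses of every action sum to at least $\gamma$. Then every method has expected loss at least $\gamma/4$ for some $\sigma$.*

*Proof.* Scale the factorization so that $\|\beta(y)\|^2\le1/2$. Let $\bar\beta_x$ be the mean of $\beta$ under $(p_x+p'_x)/2$, and let $a_x=(1-\|\bar\beta_x\|^2)^{1/2}\ge2^{-1/2}$. With $e_x$ the standard basis of $\mathbb R^k$, define
$$\phi_x=(\bar\beta_x,\ a_xe_x),\qquad\theta(z)=\Big(u(z),\ \sum_x\frac{\sigma_x\delta\Delta_x(z)}{2a_x}\,e_x\Big).$$
Then $\|\phi_x\|=1$, and (EC.1) gives $\|\theta(z)\|\le C$. Moreover,
$$f(z,x)=(1-\alpha)c(z;p^\circ)+\alpha\langle\theta(z),\phi_x\rangle .$$

For $\tau\in(0,1)$, identify $x$ with the unit vector $(\sqrt{1-\tau^2},\tau\phi_x)$. These vectors span at most $k$ dimensions. For the linear kernel,
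$$\|f(z,\cdot)\|_{\mathcal H}^2\le\frac{C_0^2}{1-\tau^2}+\frac{C\alpha^2}{\tau^2}.$$
On these points the Gaussian kernel is $K_{\rm G}=e^{-\tau^2}e^{\tau^2\langle\phi_x,\phi_{\tilde x}\rangle}$. Expanding the exponential shows that $e^{\tau^2}K_{\rm G}$ minus the linear kernel is positive semidefinite. The squared Gaussian norm is therefore at most $e^{\tau^2}$ times the squared linear norm (Aronszajn 1950). Choosing first $\tau$ and then $\alpha$ small proves part 1.

For part 2, flip one sign $\sigma_x$. By the data processing inequality, the Kullback–Leibler divergence between the two laws of the sample is at most
$$\frac nk\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}k\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected losses at $x$ thus sum to at least $\gamma/2$. Averaging over $\sigma$ and $x$ completes the proof. $\square$

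**Proof of Proposition 3.** Some $\Delta\in\mathcal B$ is nonzero, and $M(t)\ge1/4$ at $t=\|\Delta\|_\infty/2$. Together with $M(t)\le Ct^{-d}$, this gives
$$n^{-1/4}/C\le\varepsilon_n\le Cn^{-1/\max(4,d+2)} .$$

*Part 1.* We have $J\le C\log n$. For $1\le j\le J$ we have $t_j>\varepsilon_n$, and hence $(t_j^2M_j/n)^{1/4}\le\varepsilon_n$. Since $\mathcal N(\lambda)\le2/\lambda$, each summand in (6) is at most $C\varepsilon_n\sqrt{\log n}$. Levels with $M_j=0$ vanish identically.

*Part 2.* Put $\varepsilon=\varepsilon_n/2$. There is $t\in(\varepsilon,2C_0)$ with $M(t)>M:=n\varepsilon^4/t^2$. For every probability measure $\mu$, some element of $\mathcal B$ violates (4) with this $M$. Scaling it down gives $\Delta\in\mathcal B$ with
$$\|\Delta\|_\infty=t,\qquad\int\Delta^2d\mu<t^2/M .$$

It follows that the convex hull of $\{\Delta^2:\Delta\in\mathcal B,\ \|\Delta\|_\infty=t\}$ contains a function with maximum below $t^2/M$. Otherwise the Hahn–Banach theorem would separate this hull from the open convex set of continuous functions with maximum below $t^2/M$. After normalization, the separating functional would be a probability measure with $\int\Delta^2d\mu\ge t^2/M$ for all such $\Delta$, a contradiction.

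Thus there is a finitely supported random $\Delta\in\mathcal B$ with $\|\Delta\|_\infty=t$ and $\mathbb E\Delta(z)^2\le t^2/M$ for all $z$. For a constant $\delta_0\le1/4$, set $\delta=\delta_0\varepsilon/t$ and $k=\lceil8n\delta^2\rceil\le n$. Draw independent copies $\Delta_1,\dots,\Delta_k$.

Each $\Delta_x(z)^2/t^2$ lies in $[0,1]$, so $\mathbb E\exp\big(\sum_x\Delta_x(z)^2/t^2\big)\le e^{2k/M}$. Apply this on a $(1/n)$-net, and note that $\sum_x\Delta_x^2$ is $Cn$-Lipschitz. Some draw then satisfies
$$\delta^2\max_z\sum_x\Delta_x(z)^2\le\delta_0^2\big(2\varepsilon^2k/M+C\varepsilon^2\log n+C\big)\le C\delta_0^2 .$$
The last step uses $\varepsilon^2k/M\le8\delta_0^2+t^2/(n\varepsilon^2)\le C$ and $\varepsilon^2\log n\le C$.

For small $\delta_0$, condition (EC.1) holds. Apply Lemma EC.1 with any $p^\circ$. The two objectives at $x$ differ by $\alpha\delta\Delta_x$, so we may take $\gamma=\alpha\delta t=\alpha\delta_0\varepsilon$. $\square$

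## EC.2. Proofs for Section 5.1

Let $P_L$ be the orthogonal projection onto a subspace $L$, and write $\nabla_vF(z)=F(z+v)-F(z)$. Call $F$ *one-sided on $L$* if it depends only on $P_Lz$ and, for some $\xi\in L$ and $a\in\mathbb R$,
$$F(z)\ne0\quad\Longrightarrow\quad\xi'z\ge\|P_Lz\|-a .$$

**Lemma EC.2 (One-sided functions).** *Let $\dim L\ge1$.*

1. *If $F$ is nonzero and one-sided on $L$, and $P_Lv\neq0$, then $\nabla_vF$ is nonzero and one-sided on $L$.*
2. *If some finite linear combination of translates of $F$ is nonzero and one-sided on $L$, then $F$ is not a linear combination of maxima of at most $\dim L$ affine functions.*

*Proof.* One-sidedness is preserved after increasing $a$. If $\nabla_vF=0$ and $F(z)\ne0$, then $F(z\pm kv)\ne0$ for every integer $k$. Adding the two defining inequalities gives $2\xi'z\ge2k\|P_Lv\|-2a$ for all $k>0$, which is impossible.

A maximum of at most $\dim L$ affine functions is affine along a subspace of codimension below $\dim L$. That subspace contains some $v$ with $P_Lv\ne0$, and $\nabla_v^2$ annihilates the maximum. If $F$ were a linear combination of such maxima, a product of these operators would annihilate $F$ and all its translates. This contradicts part 1. $\square$

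**Proof of Proposition 4.** Let $A=\{h-T'\pi:\pi\text{ is a vertex of }\Pi\}$. For fixed $y$, write $c(\cdot;y)=\max_{a\in A}l_a$, where $l_a$ is affine with slope $a$. Put $m_S=\max_{a\in S}l_a$.

For any partition of $S$ into nonempty sets $S_1,S_2$,
$$\Big(\min_{a\in S_1}l_a-m_{S_2}\Big)^+=\sum_{I\subseteq S_1}(-1)^{|I|+1}\,m_{I\cup S_2}.\tag{EC.2}$$
This is the inclusion–exclusion formula for the minimum of the numbers $(l_a-m_{S_2})^+$, $a\in S_1$.

*Step 1: affinely dependent slopes.* Suppose that $\sum_{a\in S}\eta_aa=0$ and $\sum_{a\in S}\eta_a=0$, with $\eta\ne0$. Choose the sign of $\eta$ so that the constant function $\sum\eta_al_a$ is nonpositive. With $S_1=\{a:\eta_a>0\}$, the left side of (EC.2) vanishes. Thus $m_S$ is a linear combination of maxima over proper subsets. This is the reduction of Wang and Sun (2005).

*Step 2: affinely independent slopes.* For affinely independent $S\subseteq A$, let $L_S=\operatorname{span}(S-S)$. For each nonzero subspace $L$ that arises, choose $\xi_L\in L$ as follows. Whenever $L_S=L$, the unique representation $\xi_L=\sum_{a\in S}\eta_aa$ with $\sum\eta_a=0$ must have no zero coefficient. This excludes only finitely many hyperplanes of $L$.

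Let $S_1$ and $S_2$ index the positive and negative coefficients, and let $\Lambda_S$ be the left side of (EC.2). It depends only on $P_Lz$. Let $z_S\in L$ be the point where all $l_a$, $a\in S$, agree.

If $\Lambda_S(z)\ne0$, then $(a-\tilde a)'(z-z_S)\ge0$ for all $a\in S_1$ and $\tilde a\in S_2$. The vectors $a-\tilde a$ span $L$, and $\xi_L$ is a strictly positive combination of all of them. Hence
$$\xi_L'(z-z_S)\ge\|P_L(z-z_S)\|/C .$$
Every linear combination of the functions $\Lambda_S$ with $L_S=L$ is therefore one-sided on $L$.

*Step 3: the decomposition.* By (EC.2), $m_S$ equals $\pm\Lambda_S$ plus a linear combination of maxima over proper subsets. Downward induction on $|S|$ gives
$$c(\cdot;y)=\text{an affine function}+\sum_Lg_L^y,$$
where $g_L^y$ is a linear combination of the $\Lambda_S$ with $L_S=L$. The finite family of subspaces does not depend on $y$.

Let $D^*$ be the largest dimension of a subspace $L$ with $g_L^y\ne0$ for some $y$. Dropping the zero terms and using (EC.2) shows that $D\le D^*$.

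*Step 4: localization.* Fix $L$ and $y$ attaining $D^*$. If $L_S=L$, then $m_S$ is an affine function plus $\max(0,w_1,\dots,w_{D^*})$, where $w$ is a system of affine coordinates on $L$. We have
$$\max(0,w_1,\dots,w_{D^*})=\int_0^\infty\Big(1-\prod_i\mathbf 1\{w_i\le s\}\Big)ds .$$
Let $e=e_1+\dots+e_{D^*}$. Taking differences in these coordinates gives
$$\nabla_e\nabla_{e_1}\cdots\nabla_{e_{D^*}}\max(0,w_1,\dots,w_{D^*})=\pm\int_{-1}^0\prod_i\mathbf 1\{s-1<w_i\le s\}\,ds.\tag{EC.3}$$
The right side is nonzero and has compact support in $L$.

Let $\mathcal D$ be the product of the following commuting operators:

- the operator in (EC.3), for each $S$ with $L_S=L$;
- $\nabla_v^2$ with $0\ne v\in L\cap L_S^\perp$, for each $S$ with $L_S\subsetneq L$;
- $\nabla_v$ with $v\perp\tilde L$ and $P_Lv\ne0$, for each subspace $\tilde L\ne L$ of the family with $\dim\tilde L\le D^*$.

This product annihilates the affine part and every $g_{\tilde L}^y$ with $\tilde L\ne L$. Thus $\mathcal Dc(\cdot;y)=\mathcal Dg_L^y$. The first two groups of factors give this function compact support in $L$. It is nonzero by part 1 of Lemma EC.2, since every step has a nonzero projection onto $L$. Part 2 of that lemma gives $D\ge D^*$, so $D=D^*$.

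Part 1 of the proposition now follows from Step 3, after splitting the affine term into functions of single coordinates.

For part 2, write $\mathcal DF=\sum_i\gamma_iF(\cdot+v_i)$. Since $\mathcal D$ annihilates affine functions, $\sum\gamma_i=0$ and $\sum\gamma_iv_i=0$. Also, $c(z+v;y)=c(z;y-Tv)+h'v$. Therefore
$$\mathcal Dc(\cdot;y)=\sum_i\gamma_i\,c(\cdot;y-Tv_i).$$
Normalizing the positive and negative coefficients gives $p$ and $p'$.

*Step 5: factorization.* Define the factorization norm of a function on $\mathcal Z\times\mathcal Y$ as the infimum of $\sup\|u\|\sup\|\beta\|$ over its factorizations. Direct sums show that it is countably subadditive, and tensor products show that it is submultiplicative.

We use a standard bound for comparisons. If $i(z)$ and $\tilde\imath(y)$ are nonnegative integers with $j+1$ binary digits, then $\mathbf 1\{i(z)\ge\tilde\imath(y)\}$ has norm at most $j+2$. To see this, split according to equality or the position of the first differing digit. Each term is an equality test on prefixes, multiplied by indicators depending on $z$ alone or $y$ alone, and so has norm at most one.

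Let $\Pi$ have $V$ vertices. After shifting and scaling, $c(z;y)=\max_{\pi}(s_\pi(z)+v_\pi(y))$, where $\pi$ ranges over the vertices and $s_\pi,v_\pi\in[0,1)$. Start these $2V$ numbers at zero and reveal their binary digits one at a time, in order of significance.

When a $j$th digit is revealed, all current values are multiples of $2^{-j}$. The maximum increases by $2^{-j}$ if the digit is one and its index $\pi$ currently attains the maximum. Otherwise it is unchanged. The indicator that $\pi$ attains the maximum is a product of $V-1$ comparisons of the above type. The norm of the maximum is thus at most $2V\sum_{j\ge1}2^{-j}(j+2)^{V}<\infty$. $\square$

**Proof of Proposition 5.** We first prove a local inequality on $Q=[-\frac12,\frac12]^d$. Let $F$ be $C$-Lipschitz and a sum of $\ell$ functions, the $i$th invariant along a subspace $N_i$ of dimension $d-D$. We claim that
$$|F(0)|\le Cs+Cs^{-D/2}\|F\|_{L^2(Q)}\qquad\text{for }0<s\le\tfrac14,\tag{EC.4}$$
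with constants independent of the subspaces.

Draw $u$ uniformly from the ball of radius $s$ in $\mathbb R^d$. Independently, draw each $v_i$ uniformly from the ball of radius $1/(4\ell)$ in $N_i$. Since $\nabla_{v_1}\cdots\nabla_{v_\ell}F=0$,
$$F(u)=\sum_{\emptyset\ne I\subseteq\{1,\dots,\ell\}}(-1)^{|I|+1}F\Big(u+\sum_{i\in I}v_i\Big).$$
All these points lie in $Q$. The density of $u+v_i$ is at most $Cs^{d-D}/s^d=Cs^{-D}$, and adding independent vectors preserves this bound. Each term therefore has expected absolute value at most $Cs^{-D/2}\|F\|_{L^2(Q)}$. Since $|F(0)-F(u)|\le Cs$, inequality (EC.4) follows.

Next suppose that $\mathcal Z=[-1,1]^d$. Let $\mu$ have density proportional to $\prod_i(s+1-|z_i|)^{-1}$. For $z\in\mathcal Z$, put $\bar z=(1-s)z$ and consider the box
$$\bar z+\operatorname{diag}(1-|\bar z_i|)\,Q\subset\mathcal Z .$$
Since $1-|\bar z_i|\ge s$, the uniform distribution on this box has density at most $(5\log(1+1/s))^d$ with respect to $\mu$.

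Take $\Delta\in\mathcal B$ and rescale the box to $Q$. This preserves the form of the decomposition in Proposition 4 and does not increase the Lipschitz constant. Hence (EC.4) gives
$$|\Delta(z)|\le Cs+Cs^{-D/2}\log^{d/2}(1+1/s)\,\|\Delta\|_{L^2(\mu)} .$$

A general polytope is a finite union of parallelepipeds contained in it. Indeed, it can be triangulated, and each point of a simplex has a relative neighborhood that is a parallelepiped. Compactness gives a finite cover. Apply the preceding bound on each parallelepiped, average the measures, and take $s=t/C$. $\square$

## EC.3. Proofs for Sections 5.2 and 6

**Proof of Theorem 1.** Let $\rho=1/\max(4,D+2)$. For $n^{-\rho}<t\le2C_0$, Proposition 5 gives
$$t^2M(t)/n\le Cn^{-4\rho}\log^dn .$$
Thus $\varepsilon_n\le Cn^{-\rho}(\log n)^{d/4}$, and Proposition 3 yields the upper bound. We prove the lower bound in three steps.

*Step 1: flat objectives.* Let $A$ be the set of slopes from Section EC.2. By Condition 2, there are strictly positive weights $\theta^\circ_a$ summing to one with $\sum_{a\in A}\theta_a^\circ a=0$. For each $a\in A$, choose a vertex of $\Pi$ with slope $a$, and a vector $y_a$ for which that vertex is the unique maximizer of $\pi'y_a$.

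Let $p^\circ$ put mass $\theta_a^\circ$ on $Tz^\circ+\eta y_a$, where $\eta>0$ is small enough that these points lie in $\mathcal Y$. The convex function $c(\cdot;p^\circ)$ has gradient zero on a ball $U\subset\mathcal Z$ around $z^\circ$. It is therefore minimal on $U$.

Take $p,p',L,\Psi$ from Proposition 4. Since $\Psi$ is piecewise affine and not constant, there is a bounded open ball $O$ on which it has a nonzero gradient and on which every cost in the supports of $p$ and $p'$ is affine. On $O$, the average of $c(\cdot;p)$ and $c(\cdot;p')$ has gradient $\sum_a\theta_aa$ for some probability vector $\theta$.

Choose $\kappa\in(0,1)$ with $\kappa\theta_a\le\theta_a^\circ$ for all $a$. Multiply both $p$ and $p'$ by $\kappa$. For each $a$, add to both a mass $\theta_a^\circ-\kappa\theta_a$ at a multiple of $y_a$ so large that its cost has slope $a$ throughout $O$. The results are probability distributions, which we again call $p$ and $p'$.

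This operation only multiplies $\Psi$ by $\kappa$. The convex function
$$F=\tfrac12\big(c(\cdot;p)+c(\cdot;p')\big)$$
is now minimal throughout $O$. Fix $u_-,u_+\in O$ with $\gamma_0:=\Psi(u_+)-\Psi(u_-)>0$.

*Step 2: disjoint copies.* For all $s$ up to a small constant $s_0$, we can choose $M\asymp s^{-D}$ centers $\psi\in z^\circ+L$ near $z^\circ$ with three properties:

- the functions $\Psi((\cdot-\psi)/s)$ have disjoint supports;
- $\psi+sO\subset U$;
- $T\psi+sy\in\mathcal Y$ for every $y$ in the supports of $p$ and $p'$.

Let $k$ be the least multiple of $M$ with $k\ge8n\delta^2$, and assign $k/M$ values of $x$ to each center. If $x$ has center $\psi$, let $p_x$ and $p'_x$ be the laws of $T\psi+sy$ under $p$ and $p'$. By (7),
$$c(z;T\psi+sy)=h'\psi+s\,c\big((z-\psi)/s;\,y\big).$$
Hence $\Delta_x(z)=s\Psi((z-\psi)/s)$, and disjointness gives
$$\delta^2\max_z\sum_x\Delta_x(z)^2\le C\delta^2s^2\,\frac kM\le C\delta^2s^2\big(1+n\delta^2s^D\big).$$

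If $D\ge2$, take $s=n^{-1/(D+2)}$ and $\delta=\delta_0$. If $D=1$, take $s=s_0$ and $\delta=\delta_0n^{-1/4}$. For a small constant $\delta_0$ and large $n$, condition (EC.1) holds and $k\le n$. In both cases $\delta s\ge n^{-\rho}/C$.

*Step 3: the regret.* Lemma EC.1 applies because $c$ factorizes. The two possible objectives at $x$ are
$$f_\pm(z)=(1-\alpha)c(z;p^\circ)+\alpha\Big[h'\psi+sF\Big(\frac{z-\psi}s\Big)\pm\frac{\delta s}2\,\Psi\Big(\frac{z-\psi}s\Big)\Big].$$
Their average attains its minimum $v^*$ everywhere on $\psi+sO$. Thus $f_+(z)+f_-(z)\ge2v^*$ for every $z$, whereas
$$\min f_++\min f_-\le f_+(\psi+su_-)+f_-(\psi+su_+)=2v^*-\alpha\delta s\gamma_0/2 .$$
The two regrets of any decision therefore sum to at least $\alpha\delta s\gamma_0/2$. Lemma EC.1 gives expected regret at least $\alpha\delta s\gamma_0/8\ge n^{-\rho}/C$ for both kernels. $\square$

**Proof of Corollary 1.** We suppress logarithmic factors. Take $\lambda_j=(t_j^{D+2}/n)^{b/(b+1)}$. Both terms at level $j$ in (6) are then of order at most
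$$\big(t_j^{2b-D}n^{-b}\big)^{1/(2b+2)} .$$
Stopping at $t_J\asymp n^{-b/(2+\max(2b,D))}$ gives the exponents $b/(2b+2)$ and $b/(D+2)$.

If $D>2b$, we may instead stop at $t_J\asymp n^{-1/(Db-2)}$, so that $\lambda_J\asymp t_J^{Db}$. Add to (5) the regression of $\tilde c-I_J$ with parameter $\lambda_J$. This remainder is bounded by $t_J$.

Repeat the proof of Proposition 2, using the second bound of Proposition 1 for the bias of $\tilde f(z,\cdot)$. The term $t_J$ in (6) is replaced by
$$\sqrt{\lambda_J\big(M_J+\mathcal N(\lambda_J)\big)}+t_J\sqrt{\mathcal N(\lambda_J)/n},$$
which is of order at most $t_J^{D(b-1)/2}$. Every earlier level is at most this order, because $D>2b$. This gives the exponent $D(b-1)/(2(Db-2))$.

In all cases we use a net of mesh $n^{-1/2}$ in place of $\mathcal Z_n$. This replaces the term $n^{-1/4}$ in (6) by $n^{-1/2}$ and affects the other terms only through constants. $\square$
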